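# Weak stabilization of the geometrically exact Bresse system by one locally distributed damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noun and Wehbe proved that the linear Bresse system is stabilized by one damping acting on the rotation of the cross-sections in an arbitrarily small interval. We prove a large-data counterpart for Reissner's geometrically exact planar arch, whose linearization is the Bresse system. The natural curvature is real analytic, and the two ends are clamped at different angles. With no condition on the wave speeds, every finite-energy motion approaches the set of equilibria, uniformly in shape and weakly in the energy space. If the curvature is constant and the shear and axial stiffnesses differ, we require the energy to be below an explicit bound. The main step is a nonlinear unique continuation theorem from the rotation alone. For equal wave speeds the convergence is strong. For a circular arch clamped in its rest position, with opening angle not a multiple of $\pi$, we also obtain decay rates: exponential for equal speeds and energies below those of the other equilibria, and polynomial for small smooth data and all speeds.

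# I. Abridged version

## 1. Introduction

This note concerns large planar motions of an elastic arch with a single local damper. We identify the plane with $\mathbb C$. The centerline is $r(x,t)\in\mathbb C$ and the angle of the cross-section is $\theta(x,t)\in\mathbb R$. The strains $\varepsilon,\gamma$, the axial force $N$ and the shear force $Q$ are defined by
$$e^{-i\theta}r_x=1+\varepsilon+i\gamma,\qquad N=\kappa_0\varepsilon,\qquad Q=\kappa\gamma .$$
The motion in $(0,L)\times(0,\infty)$ is governed by Reissner's model [17]:
$$\rho_1r_{tt}-\big(e^{i\theta}(N+iQ)\big)_x=0,\tag{1}$$
$$\rho_2\theta_{tt}-b(\theta_x-l)_x-(1+\varepsilon)Q+\gamma N+a(x)\theta_t=0,\tag{2}$$
with clamped ends
$$(r,\theta)(0,t)=(r_0,\theta_0),\qquad (r,\theta)(L,t)=(r_L,\theta_L).\tag{3}$$
The constants $\rho_1,\rho_2,\kappa,\kappa_0,b$ are positive and $l(x)$ is the natural curvature. The damping coefficient $a\in L^\infty(0,L)$ is nonnegative, and $a\ge a_0>0$ on some interval $(\alpha,\beta)\subset(0,L)$. The energy is
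$$E(t)=\frac12\int_0^L\big\{\rho_1|r_t|^2+\rho_2\theta_t^2+\kappa_0\varepsilon^2+\kappa\gamma^2+b(\theta_x-l)^2\big\}\,dx,$$
and the wave speeds are $c_1=\sqrt{\kappa/\rho_1}$, $c_2=\sqrt{b/\rho_2}$, $c_3=\sqrt{\kappa_0/\rho_1}$. For constant $l$, put $\theta=lx-\psi$ and $r=\int_0^xe^{ils}ds+e^{ilx}(\omega+i\varphi)$. The linear part of (1)–(2) is then the Bresse system for $(\varphi,\psi,\omega)$; see [13].

Much is known about the linear system. Wehbe and Youssef [22] used two local dampings. Alabau-Boussouira, Muñoz Rivera and Almeida Júnior [1], then Fatori and Monteiro [8], used one global damping on the rotation. Noun and Wehbe [16] localized that damping. They obtained exponential decay for equal speeds, and otherwise the energy rate $t^{-1}$ if $\kappa=\kappa_0$ and $t^{-1/2}$ if $\kappa\ne\kappa_0$. Other single local dampings are studied in [2, 3]. Nonlinear variants such as [7, 14] keep the linear kinematics and damp all three equations. For geometrically exact beams in space, Rodriguez and Leugering [19] proved exponential stabilization for small smooth data, with feedback on all velocities at one end; see [18] for networks. We know of no result for the geometrically exact model with one scalar damping.

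We ask whether the single damper of [16] still works far from equilibrium, where the arch may rotate through large angles and snap between several equilibria. We show that it does, in the weak topology and under the hypotheses of Section 2.

The difficulty is to exclude motions that the damper does not see. If $\kappa\neq\kappa_0$ and the rotation is frozen on an interval, then (2) becomes a constraint $(N-N_*)Q=g(x)$ between two waves of different speeds. This constraint is quadratic, so the problem cannot be reduced to eigenfunctions. We show that it forces the motion to be analytic. When $g\not\equiv0$, the only obstruction to continuity is an inverse square root singularity, which just fails to have finite energy. We then carry analyticity to a clamped end, where an algebraic argument shows that nothing moves. The overall scheme is the weak invariance principle of Ball and Slemrod [6]. Analyticity in time, obtained by another mechanism, was used for the stabilization of semilinear waves by Joly and Laurent [12].

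## 2. Stability and energy decay rate

Every finite-energy initial state satisfying (3) gives a unique global solution, in the sense of Section 3. Let $\mathcal E$ be the set of equilibria, that is, of time-independent solutions of (1)–(3). We assume:

**(H)** $l$ is real analytic on $[0,L]$, and $\theta_L\ne\theta_0$.

If $l$ is not constant, or if $\kappa=\kappa_0$, put $E_*=+\infty$. In the remaining case put
$$E_*=\frac{\kappa_0(\beta-\alpha)}2\Big(\frac{\kappa}{\kappa_0-\kappa}\Big)^2\frac{|c_1-c_3|}{\max(c_1,c_3)}.\tag{4}$$

**Theorem 2.1** (Unique continuation). *Assume (H). A solution defined for all $t\in\mathbb R$, with $a\theta_t=0$ and $E<E_*$, is an equilibrium.*

**Theorem 2.2** (Weak stability). *Assume (H) and $E(0)<E_*$. Then, as $t\to\infty$,*
$$\operatorname{dist}_{C([0,L])}\big((r,\theta)(t),\mathcal E\big)\to0,\qquad (r_t,\theta_t)(t)\rightharpoonup0\ \text{ in }L^2(0,L).$$
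*If $\mathcal E$ is countable, then $(r,\theta)(t)$ converges to one equilibrium, uniformly and weakly in $H^1$. For given $(r_0,\theta_0)$, the set $\mathcal E$ is countable for almost every $(r_L,\theta_L)$.*

For the rates we return to the geometry of [16]:

**(C)** $l>0$ is constant, $lL\notin\pi\mathbb Z$, and the clamps are those of the rest state $\theta=lx$, $r=\int_0^xe^{ils}ds$.

Under (C), let $E_1\in[0,+\infty]$ be the infimum of the energies of the equilibria other than the rest state.

**Theorem 2.3** (Strong stability and exponential decay rate). *Assume (H) and $c_1=c_2=c_3$. Then for every solution, $(r,\theta,r_t,\theta_t)(t)$ approaches $\mathcal E\times\{0\}$ in the norm of $H^1\times L^2$. If (C) holds, then $E_1>0$ and there is $\sigma>0$ such that, for every $R<E_1$,*
$$E(t)\le C_Re^{-\sigma t}E(0)\qquad\text{whenever }E(0)\le R .$$

**Theorem 2.4** (Polynomial decay rate). *Assume (C). Let $m$ be an integer, with $m\ge3$ if $\kappa=\kappa_0$ and $m\ge5$ otherwise. Suppose that the initial state is compatible of order $m$ and that its size $\eta$, defined in (17), is small enough. Then*
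$$E(t)\le \frac{C\eta^2}{(1+t)^{m}}\ \text{ if }\kappa=\kappa_0,\qquad E(t)\le \frac{C\eta^2}{(1+t)^{m/2}}\ \text{ if }\kappa\ne\kappa_0 .$$

**Remarks.**

1. The condition $\theta_L\neq\theta_0$ cannot be dropped. If $l$ is constant and the clamps are aligned, the straight beam carries undamped longitudinal waves.
2. The bound (4) is not a perturbative smallness condition. For $\kappa=\kappa_0/3$, it is the energy needed to stretch the damped part by about $32\%$. For a slender beam this is much larger than the energy, of order $b/L$, of rotations of order one.
3. We do not know whether (4) is necessary. For unequal speeds and large data, we do not prove convergence in the energy norm.

# II. Detailed version

## 3. Energy space and characteristic form

We use the intrinsic variables of Hodges [10]:
$$v+iw=e^{-i\theta}r_t,\qquad \Omega=\theta_t,\qquad k=\theta_x,\qquad M=b(k-l).$$
Put $\delta=\kappa^{-1}-\kappa_0^{-1}$. Equations (1)–(2) and the equality of mixed derivatives give
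$$\begin{aligned}
\rho_1v_t-N_x&=\rho_1\Omega w-kQ, &\quad \kappa_0^{-1}N_t-v_x&=\kappa^{-1}\Omega Q-kw,\\
\rho_1w_t-Q_x&=-\rho_1\Omega v+kN, & \kappa^{-1}Q_t-w_x&=-\Omega-\kappa_0^{-1}\Omega N+kv,\\
\rho_2\Omega_t-M_x&=Q-\delta NQ-a\Omega, & b^{-1}M_t-\Omega_x&=0,
\end{aligned}\tag{5}$$
with $v=w=\Omega=0$ at $x=0,L$. Let $U=(v,w,\Omega,N,Q,M)\in\mathcal H=L^2(0,L)^6$, normed by $\|U\|^2=2E$. Substituting $k=l+M/b$, we write (5) as
$$U_t=\mathcal AU+\mathcal B(U,U).\tag{6}$$
Here $\mathcal B$ is a symmetric pointwise bilinear map. The operator $\mathcal A$ has domain $\{U\in (H^1)^6:\ v,w,\Omega\in H^1_0\}$. It is a bounded perturbation of the generator $\mathcal A_0$ of three free strings, and $(\mathcal AU,U)=-\int a\Omega^2$. The integrand of $(\mathcal B(U,U),U)$ vanishes pointwise.

A *solution* is a pair $(r,\theta)\in C(H^1)\cap C^1(L^2)$ satisfying (3), such that $\mathcal B(U,U)$ is locally square integrable in time with values in $\mathcal H$, and $U$ is a mild solution of (6).

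Put $c_{-j}=-c_j$, $D_j=\partial_t+c_j\partial_x$ and
$$z_{\pm1}=\tfrac12(Q\mp\rho_1c_1w),\qquad z_{\pm2}=\tfrac12(M\mp\rho_2c_2\Omega),\qquad z_{\pm3}=\tfrac12(N\mp\rho_1c_3v).$$
Then (5) becomes
$$D_jz_j=\sum_pm_{jp}(x)z_p+\sum_{c_p\ne c_q}m_{jpq}z_pz_q,\tag{7}$$
with bounded coefficients. Products of two waves of the same speed never occur. Indeed, the quadratic terms of (5) are
$$\rho_1\Omega w-\frac{MQ}b,\quad \frac{\Omega Q}\kappa-\frac{Mw}b,\quad \rho_1\Omega v-\frac{MN}b,\quad \frac{\Omega N}{\kappa_0}-\frac{Mv}b,\quad \delta NQ .$$
Waves of signed speed $c$ in the three families satisfy $w=-cQ/\kappa$, $\Omega=-cM/b$ and $v=-cN/\kappa_0$ respectively. So the first four terms vanish on pairs of waves of equal speed. The last term is absent if $c_1=c_3$.

This is the structure studied by Tartar [21]; its relevance to beams is noted in [19, §1.4]. The following proposition is an application of his method.

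**Proposition 3.1.** *Every initial state in $H^1\times L^2$ satisfying (3) gives a unique global solution. It satisfies $E'=-\int_0^La\theta_t^2dx$. If $\|U(s)\|\le R$, then*
$$\|\mathcal B(U,U)\|_{L^2(s,s+1;\mathcal H)}\le C_R\|U(s)\|^2.\tag{8}$$

*Proof.* Let $T\le1$. For a mild solution of $U_t=\mathcal AU+F$ on $[s,s+T]$, set $\|U\|_Y=\|U(s)\|+\|F\|_{L^1(s,s+T;\mathcal H)}$. We claim that
$$\|\mathcal B(U,V)\|_{L^2(s,s+T;\mathcal H)}\le C\|U\|_Y\|V\|_Y.\tag{9}$$
For orbits of $\mathcal A_0$ we have $z_j=f_j(x-c_jt)$ with $f_j$ of period $2L$. In that case (9) follows by taking $x-c_pt$ and $x-c_qt$ as variables. The general case follows from Duhamel's formula for $\mathcal A_0$ and Minkowski's inequality.

The $L^1$ norm in time gains a factor $T^{1/2}$. The contraction principle therefore gives a unique local solution of (6), with $\|U\|_Y\le2\|U(s)\|$ and $T$ depending only on a bound for $\|U(s)\|$. The energy identity for mild solutions gives $E'=-\int a\Omega^2$. Hence the solution is global and (8) holds.

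Recover $\theta$ and $r$ by integrating $\Omega$ and $e^{i\theta}(v+iw)$ in time. The right-hand column of (5) holds against $H^1$ test functions that need not vanish at $x=0,L$. Testing with $\phi(x)$ and $e^{i\theta}\phi(x)$ gives $\theta_x=k$, $r_x=e^{i\theta}(1+\varepsilon+i\gamma)$ and (3). ∎

No speed is zero, so $x$ can also serve as the evolution variable. If $z$ and all $D_jz_j$ are locally square integrable, then $x\mapsto z(x,\cdot)$ is continuous from $[0,L]$ to $L^2_{\rm loc}$. Part (ii) below is a case of propagation of analyticity [4]. We prove it with a translation parameter, in the spirit of [5].

**Lemma 3.2.** *Let $z$ solve (7), with no boundary condition, and let $z,\ D_jz_j\in L^2_{\rm loc}([0,L]\times\mathbb R)$. Let $x_0\in[0,L]$.*

*(i) The trace $z(x_0,\cdot)$ determines $z$ in this class. If $z^n$ are such solutions for $|t|\le T_n\to\infty$, and $z^n(x_0,\cdot)\to z(x_0,\cdot)$ in $L^2_{\rm loc}$, then $z^n\to z$ in $L^2_{\rm loc}([0,L]\times\mathbb R)$.*

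*(ii) If $l$ is analytic, $a\Omega=0$ and $z(x_0,\cdot)$ is real analytic, then $z$ is real analytic on $[0,L]\times\mathbb R$.*

*Proof.* Consider a trapezoid $0\le \pm(x-x_1)\le h$, $|t|\le T-|x-x_1|/\min(c_1,c_2,c_3)$. Integration along characteristics gives $|z_j|\le Z_j(t-x/c_j)$ there, with
$$\|Z_j\|_{L^2}\le\|z_j(x_1,\cdot)\|_{L^2(-T,T)}+Ch^{1/2}\|D_jz_j\|_{L^2}.$$
Moreover $\|z_pz_q\|_{L^2}\le C\|Z_p\|_{L^2}\|Z_q\|_{L^2}$ when $c_p\neq c_q$. So the problem with complex $L^2$ data on $x=x_1$ is uniquely solved by contraction, with $h$ depending only on a bound for the data. The Picard iterates are polynomial in the data, so the solution depends on them holomorphically.

The traces of $z$ are locally bounded in $L^2$, so finitely many steps cover $[0,L]$. Thus, on bounded time intervals, $z(x,\cdot)$ is a holomorphic function of the data in a complex neighborhood of $z(x_0,\cdot)$, uniformly in $x$. This proves (i).

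In case (ii), the map $s\mapsto z(x_0,\cdot+s)\in L^2(-T,T)$ is holomorphic near $s=0$. The system is autonomous, so the same is true at every $x\in[0,L]$. By Cauchy's estimates, every trace $z(x,\cdot)$ is analytic. Now $z$ solves (7) with $a=0$, a system with analytic coefficients. The Cauchy–Kovalevskaya theorem and uniqueness on trapezoids give joint analyticity. ∎

## 4. Unique continuation and weak stability of the system

The proof of Theorem 2.1 is divided into lemmas. Let $U$ be as in that theorem, and let $J$ denote an open subinterval of $(\alpha,\beta)$. On $J\times\mathbb R$ we have $\Omega=0$, $k=k(x)$ and
$$\begin{gathered}
\rho_1v_t=N_x-kQ,\qquad N_t=\kappa_0(v_x-kw),\\
\rho_1w_t=Q_x+kN,\qquad Q_t=\kappa(w_x+kv),\\
Q-\delta NQ=-b(k-l)'.
\end{gathered}\tag{10}$$
Integrating the last equation over $0<t<1$ shows that $k\in C^1(\bar J)$. With $s_j=c_j^{-2}$, elimination of $v$ and $w$ gives
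$$\begin{aligned}
s_3N_{tt}&=N_{xx}-k^2N-2kQ_x-k'Q,\\
s_1Q_{tt}&=Q_{xx}-k^2Q+2kN_x+k'N .
\end{aligned}\tag{11}$$
Where $k\ne0$ we put $y=|k|^{-1/2}$.

**Lemma 4.1.** *(i) Let $s>0$. Suppose that on a rectangle $k\neq0$, $\,2kf_x+k'f=0$ and $sf_{tt}=f_{xx}-k^2f$. Then $f=A(t)y(x)$. Either $A=0$, or there is a constant $\mu$ such that*
$$sA''=-\mu A,\qquad y''=y^{-3}-\mu y.\tag{12}$$
*(ii) Suppose that $y>0$ solves the Ermakov equation in (12), and let $p,c>0$. Then $f=y^{-p}$ does not solve $f''=-c\mu f$ on any interval.*

*Proof.* (i) The first equation says that $(f/y)_x=0$. Separate variables in the second.

(ii) The first integral $y'^2=C-y^{-2}-\mu y^2$ gives
$$f''/f=-p(p+2)y^{-4}+p(p+1)Cy^{-2}-p^2\mu .$$
If this is constant, then $y$ is constant. But then $f''=0$ while $\mu=y^{-4}\ne0$. ∎

**Lemma 4.2.** *If $\delta Q=0$ on $J\times\mathbb R$, then $U(x_0,\cdot)$ is analytic for some $x_0\in J$.*

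*Proof.* By (10), $Q=-b(k-l)'$ is independent of $t$.

Suppose that $k\equiv0$ on $J$. Then $\rho_1w_t=Q'(x)$ and $w_x=0$. The energy is bounded, so $Q$ and $w$ are constants. By analyticity, $bl'=Q$ on all of $[0,L]$. Extend $(v,N)$ from $J\times\mathbb R$ to $[0,L]\times\mathbb R$ as a free wave. Together with these constants $Q,w$ and with $\Omega=k=0$, this defines a solution of (5). By Lemma 3.2(i) it equals $U$. Hence $\theta_L-\theta_0=\int_0^L k\,dx=0$, contrary to (H).

So $k\ne0$ on a subinterval. There Lemma 4.1(i) applies to $N_t$, by (11). It gives $N_t=A(t)y(x)$ with $A$ entire. Then $\rho_1v_{tt}=Ay'$ and $\rho_1w_{tt}=kAy$, so every component of $U$ is analytic in $t$. ∎

In the next two lemmas $\delta\ne0$, so that $c_1\ne c_3$. Put $N_*=1/\delta$ and $X=N-N_*$. The last equation of (10) reads
$$XQ=g(x),\qquad g=bN_*(k-l)'.\tag{13}$$

We first restrict (13) to characteristics. Let $j\in\{\pm1,\pm3\}$, and write $f_\xi(x)=f(x,\xi+x/c_j)$ for $x\in J$. If $p\in\{\pm1,\pm3\}$ and $p\neq j$, then in the variables $(x,\xi)$,
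$$D_p=(1-c_p/c_j)\partial_\xi+c_p\partial_x .$$
Both coefficients are nonzero and $D_pz_p\in L^2_{\rm loc}$. This gives the following facts.

* The map $\xi\mapsto(z_p)_\xi\in L^2(J)$ is continuous, by integration along the characteristics of $D_p$.
* For $\chi\in C_c^\infty(J)$, the function $\xi\mapsto\int\chi\,(z_p)_\xi\,dx$ belongs to $H^1_{\rm loc}$.
* $(z_j)_\xi(x)$ is the sum of a function $\zeta_j(\xi)\in L^2_{\rm loc}$ and a continuous function of $(x,\xi)$. Indeed, by (10), $D_jz_j$ is $k(x)$ times a linear combination of the $z_p$ with $|p|\ne|j|$.

For $j=\pm3$ we therefore have $X_\xi=\zeta_j(\xi)+h_\xi$, where $h_\xi$ and $Q_\xi$ are continuous in $\xi$ with values in $L^2(J)$. By (13),
$$\zeta_j(\xi)\int\chi Q_\xi\,dx=\int\chi\,(g-h_\xi Q_\xi)\,dx\qquad\text{for a.e. }\xi.\tag{14}$$
Hence $\zeta_j$ is continuous on the open set $G_j=\{\xi:\ Q_\xi\ne0\text{ in }L^2(J)\}$. For $j=\pm1$ the same holds with $X$ and $Q$ exchanged, and $G_j=\{\xi:\ X_\xi\ne0\}$. Averaging of this kind is classical for functional equations [11].

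**Lemma 4.3.** *If $\delta\neq0$ and $g\not\equiv0$ on $(\alpha,\beta)$, then $U$ is analytic on $J\times\mathbb R$ for some $J$.*

*Proof.* Choose $J$ on which $g$ has no zero.

*Step 1: continuity.* Choose $\chi$ with $\int\chi g\,dx=1$. Let $j=\pm3$ and suppose that $\xi_0\notin G_j$. The right side of (14) tends to $1$ as $\xi\to\xi_0$. The factor $\int\chi Q_\xi\,dx$ is in $H^1_{\rm loc}$ and vanishes at $\xi_0$, so it is $O(|\xi-\xi_0|^{1/2})$. Thus $|\zeta_j(\xi)|\ge c|\xi-\xi_0|^{-1/2}$ near $\xi_0$, contradicting $\zeta_j\in L^2_{\rm loc}$. The same argument applies to $j=\pm1$. So every $G_j$ equals $\mathbb R$, and $z_{\pm1},z_{\pm3}$ are continuous. In particular $X$ and $Q$ have no zero.

*Step 2: one derivative.* Fix a point, and let $X_0,Q_0$ be the values of $X,Q$ there. At a nonzero frequency, at most one of the four symbols of $D_{\pm1},D_{\pm3}$ vanishes. Plancherel's theorem gives, for $u=(u_{\pm1},u_{\pm3})\in L^2(\mathbb R^2)^4$,
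$$\|u\|_{L^2}\le C\Big(\|Q_0(u_3+u_{-3})+X_0(u_1+u_{-1})\|_{L^2}+\sum_j\|D_ju_j\|_{H^{-1}}+\|u\|_{H^{-1}}\Big).$$
Let $d_j=(z_j(x,t+h)-z_j(x,t))/h$. These functions solve the same linear system as the $z_j$, and (13) gives
$$Q(x,t)(d_3+d_{-3})+X(x,t+h)(d_1+d_{-1})=0 .$$
Take $u=\phi d$, where $\phi$ is a cutoff near the point. If its support and $h$ are small, then by continuity the first term on the right is absorbed on the left. The other terms are bounded independently of $h$, because difference quotients of $L^2$ functions are bounded in $H^{-1}$. Hence $\partial_tz_j\in L^2_{\rm loc}$, and (10) gives $z_j\in H^1_{\rm loc}$.

*Step 3: analyticity.* The vector $V=(z_{\pm1},z_{\pm3},k)$ is continuous and in $H^1_{\rm loc}$. It solves the four equations for $D_jz_j$, together with
$$QX_t+XQ_t=0,\qquad k_t=0,\qquad k_x=l'+\delta XQ/b .$$
Write these seven equations as $P_0(V)V_t+P_1V_x=F(x,V)$. The coefficients are analytic. The matrix $\tau P_0+\lambda P_1$ is injective for real $(\tau,\lambda)\ne0$. Indeed, if $\tau=0$, none of the four symbols vanishes. If $\tau\ne0$, at most one vanishes, and $QX_t+XQ_t=0$ determines the remaining component.

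Apply $\partial_t(P_0^T\,\cdot)+\partial_x(P_1^T\,\cdot)$. We obtain a second order system in divergence form that satisfies the Legendre–Hadamard condition and has continuous coefficients. Interior $W^{1,p}$ and Schauder estimates [9, Chapters 5 and 7] show that $V$ is smooth. Smooth solutions of analytic nonlinear elliptic systems are analytic [15]. ∎

**Lemma 4.4.** *If $\delta\neq0$ and $g\equiv0$ on $(\alpha,\beta)$, then $Q=0$ on $J\times\mathbb R$ for some $J$.*

*Proof.* Now $XQ=0$, and $k-l$ is constant, so $k$ is analytic on $(\alpha,\beta)$.

*Case 1: $k\equiv0$.* Then $l$ is constant and $E_*$ is given by (4). Take $J=(\alpha,\beta)$. The four waves are free: $z_j=\zeta_j(t-x/c_j)$.

We claim that $G_{1}=\mathbb R$. Otherwise $N=N_*$ along a line of speed $c_1$ across $J$. Move the origin to the midpoint of that segment, and let $f_\pm=z_{\pm3}(\cdot,0)$. For almost every $t$ with $|t|<\tau=(\beta-\alpha)/(2c_1+2c_3)$,
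$$f_+((c_1-c_3)t)+f_-((c_1+c_3)t)=N_* .$$
The longitudinal energy density is $(z_3^2+z_{-3}^2)/\kappa_0$. Therefore
$$\kappa_0E\ge\int_{-\tau}^{\tau}\Big\{|c_1-c_3|f_+((c_1-c_3)t)^2+(c_1+c_3)f_-((c_1+c_3)t)^2\Big\}dt .$$
By the Cauchy–Schwarz inequality, the integrand is at least $N_*^2|c_1-c_3|(c_1+c_3)/(2\max(c_1,c_3))$. This gives $E\ge E_*$, a contradiction. Likewise $G_{-1}=\mathbb R$.

So $\zeta_{\pm1}$ are continuous, and $X_\xi Q_\xi=0$ on every line of speed $\pm c_1$. Suppose that $\zeta_1$ is not constant. It then takes uncountably many values, so for some $\xi$ the set $\{\zeta_{-1}=-\zeta_1(\xi)\}$ is null. For this $\xi$ we have $Q_\xi\ne0$ almost everywhere, hence $X_\xi=0$. This contradicts $G_1=\mathbb R$. Thus $\zeta_1$, and likewise $\zeta_{-1}$, is constant. So $Q$ is constant, and it is zero because $X\not\equiv0$.

*Case 2: $k\not\equiv0$.* Choose $J$ with $k\ne0$ on $\bar J$, and put
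$$\mathcal O=\{(x,t)\in J\times\mathbb R:\ t-x/c_3\in G_3,\ \ t+x/c_3\in G_{-3}\}.$$
The function $X$ is continuous on $\mathcal O$, and $Q=0$ almost everywhere outside $\mathcal O$. The components of $\mathcal O$ are open convex polygons. Suppose that $Q\not\equiv0$ on a component $\Delta$.

We first show that $X=0$ on $\Delta$. If not, then $Q=0$ on a rectangle in $\Delta$. By (11) and Lemma 4.1(i), $N=\tilde N:=A(t)y(x)$ there. Since $k$ is analytic, $(\tilde N,0)$ is an analytic solution of (11) on all of $J\times\mathbb R$. Let $W$ be the largest open subset of $\Delta$ on which $(N,Q)=(\tilde N,0)$.

Near a point of $\Delta$ where $X\ne0$, we have $Q=0$, and $N$ is analytic by the same lemma. Such a point cannot lie on $\partial W$. By continuity,
$$\Delta\cap\partial W\subset\Gamma:=\{\tilde N=N_*\}.$$
The set $\Gamma$ contains no segment of a characteristic $t=\xi+x/c_j$. On such a segment $y^{-1}=A(\xi+x/c_j)/N_*$, which contradicts Lemma 4.1(ii). Hence, outside a countable set, $\Gamma$ is locally an analytic arc that is noncharacteristic for (11).

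If a point of such an arc belonged to $\Delta\cap\partial W$, then $W$ would contain one side of the arc near that point. By Holmgren's theorem the point would lie in $W$. So $\Delta\cap\partial W$ is countable. Its complement in $\Delta$ is connected, and therefore equals $W$. Then $Q=0$ almost everywhere on $\Delta$, a contradiction.

Thus $N=N_*$ on $\Delta$. The first equation of (11) becomes $2kQ_x+k'Q=-k^2N_*$, so
$$Q=y(x)\big(B(t)+H(x)\big),\qquad H'=-\tfrac12N_*\operatorname{sign}(k)\,y^{-3}.$$
Suppose that $B$ is not constant. Lemma 4.1(i), applied to $Q_t$, gives $y''=y^{-3}-\mu y$. Since $2y'H'+k'N_*=-2yH''$, the second equation of (11) becomes
$$s_1B''+\mu B=-H''-\mu H .$$
Differentiating in $x$ gives $(y^{-3})''=-\mu y^{-3}$, contrary to Lemma 4.1(ii). So $Q=Q(x)$ on $\Delta$. This function vanishes on no interval, because $k^2N_*\ne0$.

If $\Delta\ne J\times\mathbb R$, then one side of $\Delta$ lies on a line $t=\xi+x/c_j$ with $j=\pm3$ and $\xi\notin G_j$. On this line $Q_\xi=0$. By continuity of $\xi\mapsto Q_\xi$, the function $Q(x)$ vanishes on an interval, which is impossible. If $\Delta=J\times\mathbb R$, then $\rho_1v_t=-kQ(x)\not\equiv0$ for all $t$, and the energy is unbounded. Both alternatives are excluded, so $Q=0$. ∎

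**Lemma 4.5.** *If $U$ is analytic on $[0,L]\times\mathbb R$, then $U(0,t)$ is independent of $t$.*

*Proof.* By analyticity $\Omega=0$ everywhere, and (10)–(11) hold on $[0,L]\times\mathbb R$. By (H), $k\not\equiv0$. At $x=0$ we have $v=w=0$, and therefore
$$N_x=kQ,\qquad Q_x=-kN\qquad\text{at }x=0 .$$
It remains to show that $N(0,\cdot)$ and $Q(0,\cdot)$ are constant.

*Case 1: $\delta=0$, or $\delta\ne0$ and $g(0)=0$.* Write $k=\lambda x^p+O(x^{p+1})$ with $\lambda\ne0$. Suppose that $Q(0,\cdot)$ is a constant $Q_0$. Comparing Taylor coefficients in $Q_x=\rho_1w_t-kN$ and $w_x=Q_t/\kappa-kv$ shows that $w$ and $Q-Q_0$ are $O(x^{p+1})$, and then that
$$Q=Q_0-\frac{\lambda}{p+1}N(0,t)\,x^{p+1}+O(x^{p+2}).$$
If $\delta=0$, then $Q$ is independent of $t$, and this expansion shows that $N(0,\cdot)$ is constant.

If $\delta\ne0$ and $g(0)=0$, then $Q(0,\cdot)\equiv0$ or $X(0,\cdot)\equiv0$, by analyticity. In the first case, the coefficient of $x^{p+1}$ in (13) shows that $N(N-N_*)$ is constant at $x=0$. In the second case, the same Taylor argument gives $X=\frac\lambda{p+1}Q(0,t)x^{p+1}+O(x^{p+2})$, so $Q^2$ is constant at $x=0$. The claim follows by continuity.

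*Case 2: $\delta\ne0$, $g_0=g(0)\ne0$ and $k(0)\ne0$.* At $x=0$ we have $Q=g_0/X$ and $g'(0)=k(0)(Q^2-XN)$. So $X(0,t)$ is a root of a fixed quartic polynomial, and is constant.

*Case 3: $\delta\ne0$, $g_0\ne0$ and $k(0)=0$.* In this case all functions are evaluated at $x=0$. Subscripts on $X,Q,k,g$ count $x$-derivatives, and dots denote $t$-derivatives. We have $X_1=Q_1=0$, and (11) gives
$$\begin{aligned}
X_2&=s_3\ddot X+k_1Q, &\quad X_4&=s_3\ddot X_2+2k_1^2N+5k_1Q_2+k_3Q,\\
Q_2&=s_1\ddot Q-k_1N, & Q_4&=s_1\ddot Q_2+2k_1^2Q-5k_1X_2-k_3N .
\end{aligned}$$
Differentiating (13) twice and four times gives
$$X_2Q+XQ_2=g_2,\qquad X_4Q+6X_2Q_2+XQ_4=g_4.\tag{15}$$
Suppose that $\dot X\ne0$ on some interval, and write $(\dot X/X)^2=P(X)$ there. Since $Q=g_0/X$, the first identity in (15) reads
$$g_0\Big[(s_1+s_3)P-\tfrac12(s_1-s_3)XP'\Big]=g_2+k_1\big(X^2+N_*X-g_0^2X^{-2}\big).$$
Put $h=(s_1+s_3)/(s_1-s_3)$, so that $|h|>1$. Solving this linear equation gives
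$$P=C|X|^{2h}+p_2X^2+p_1X+p_0+p_{-2}X^{-2},\qquad p_2=\frac{k_1}{2s_3g_0},$$
where $p_1$ and $p_{-2}$ are also multiples of $k_1$.

A term $|X|^\nu$ of $P$ contributes $n(n+\nu/2)|X|^{n+\nu}$ to the second time derivative of $|X|^n$. Hence the second identity in (15) is a linear relation among powers of $|X|$. Each exponent is a sum of two elements of $\{2h,2,1,0,-2\}$. Distinct powers are linearly independent on an interval.

The exponent $4h$ arises only as $2h+2h$. Its coefficient is $g_0C^2$ times
$$s_3^2(1+h)(1+2h)(1+3h)+6s_1s_3(1-h^2)+s_1^2(1-h)(1-2h)(1-3h)=4s_1s_3(1-2h^2).$$
This number is not zero, so $C=0$. The terms that now contribute to $X^4$ are
$$\begin{gathered}2s_3p_2X^3\text{ in }X_2,\qquad -k_1X\text{ in }Q_2,\\ 24s_3^2p_2^2X^5\text{ in }X_4,\qquad -k_1p_2(2s_1+10s_3)X^3\text{ in }Q_4 .\end{gathered}$$
The coefficient of $X^4$ is therefore
$$24s_3^2p_2^2g_0-12s_3p_2k_1-k_1p_2(2s_1+10s_3)=-\frac{(s_1+5s_3)k_1^2}{s_3g_0}.$$
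Hence $k_1=0$ and $P$ is constant. By analyticity, $X(0,t)=X(0,0)e^{\lambda t}$ for all $t$, with $\lambda\ne0$ real.

By (7) and (8), however, $z$ and $D_jz_j$ are bounded in $L^2((0,L)\times(s,s+1))$ uniformly in $s$. So $z(0,\cdot)$ is uniformly bounded in $L^2(s,s+1)$, a contradiction. Thus $X$ and $Q=g_0/X$ are constant at $x=0$. ∎

**Proof of Theorem 2.1.** Lemmas 4.2–4.4 show that in every case $U(x_0,\cdot)$ is analytic for some $x_0$. By Lemma 3.2(ii), $U$ is analytic on $[0,L]\times\mathbb R$. By Lemma 4.5, $U$ and its time translates have the same trace at $x=0$. So $U_t=0$, by Lemma 3.2(i). Now $\Omega=0$, and (5) gives $(\partial_x+ik)(v+iw)=0$. Since $v=w=0$ at $x=0$, all velocities vanish. ∎

**Lemma 4.6.** *Assume (H). Let $U^n$ come from solutions of (1)–(3) on $[-T_n,T_n]$, where $T_n\to\infty$, with energies at most $R<E_*$. Suppose that $\int_{-T_n}^{T_n}\int_0^La|\Omega^n|^2\to0$. Then there are a subsequence and an equilibrium $\bar U$ such that $U^n(t)\rightharpoonup\bar U$ for every $t$. The corresponding shapes $(r^n,\theta^n)(t)$ converge weakly in $H^1$ and uniformly.*

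*Proof.* By (8), we may assume that $\mathcal B(U^n,U^n)\rightharpoonup F$ in $L^2_{\rm loc}(\mathbb R;\mathcal H)$, and that $U^n$ converges weakly at all integer times. By Duhamel's formula, $U^n(t)\rightharpoonup\bar U(t)$ for every $t$, where $\bar U_t=\mathcal A\bar U+F$.

The functions $D_jz^n_j$ are bounded in $L^2_{\rm loc}$. The div–curl lemma [20] therefore gives
$$z_p^nz_q^n\to\bar z_p\bar z_q\quad\text{in distributions, whenever }c_p\ne c_q.\tag{16}$$
By (7), $F=\mathcal B(\bar U,\bar U)$. For each $t$, $\theta^n=\theta_0+\int_0^xk^n$ converges uniformly. Hence $r^n_x$ and $r^n_t$ converge weakly, and (3) passes to the limit. The limit is a solution on $\mathbb R$ with $a\bar\Omega=0$ and energy at most $R$. By Theorem 2.1 it is an equilibrium. ∎

**Proof of Theorem 2.2.** Since $\int_0^\infty\int_0^La\theta_t^2\le E(0)$, Lemma 4.6 applies to $U(t_n+\cdot)$ for every sequence $t_n\to\infty$, with $T_n=t_n/2$. This proves the two limits.

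The curve $(r,\theta)(t)$ is continuous and precompact in $C([0,L])$. Its limit set is therefore a connected subset of $\mathcal E$. If $\mathcal E$ is countable, this limit set is a point.

In an equilibrium, $n=e^{i\theta}(N+iQ)$ is constant, and
$$\theta'=l+M/b,\qquad M'=-Q+\delta NQ,\qquad r'=e^{i\theta}(1+\varepsilon+i\gamma).$$
Starting from $(r_0,\theta_0)$, these equations define a smooth map $(n,M(0))\mapsto(r(L),\theta(L))$ from $\mathbb R^3$ to $\mathbb R^3$. By Sard's theorem, almost every value is regular and so has a discrete preimage. ∎

## 5. Exponential and polynomial stability of the system

The next lemma adapts the equal-speed multipliers of the linear theory [1, 16].

**Lemma 5.1.** *If $c_1=c_2=c_3=c$, then in Lemma 4.6 a subsequence satisfies $U^n(0)\to\bar U$ in $\mathcal H$.*

*Proof.* Put $d_j=z^n_j-\bar z_j$. Then $d_j\rightharpoonup0$, and $D_jd_j$ is bounded in $L^2_{\rm loc}$. We have $\delta=0$, and (5) gives
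$$D_{\pm2}d_{\pm2}=\mp\frac c2\big(d_1+d_{-1}-a\Omega^n\big),$$
$$D_{\pm1}d_{\pm1}=-\frac\kappa2\Omega^n\mp c\bar k\,d_{\pm3}\mp\frac{2c}b\,d_{\mp2}\,z^n_{\pm3}.$$
The curvature $\bar k$ is analytic and, by (H), not identically zero. Choose $J\subset(\alpha,\beta)$ on which it has no zero. We show that all $d_j$ tend to zero in $L^2_{\rm loc}(J\times\mathbb R)$. Let $\chi\in C_c^\infty(J\times\mathbb R)$ be nonnegative.

First, $d_{-2}-d_2=\rho_2c\,\Omega^n\to0$, and $\iint\chi d_2d_{-2}\to0$ by (16). Hence $d_{\pm2}\to0$.

Next, multiply the first equation by $\chi d_{\pm1}$ and integrate by parts. Since $D_{\pm2}=D_{\pm1}$, the left side is $-\iint d_{\pm2}D_{\pm1}(\chi d_{\pm1})$, which tends to zero. With (16) this gives $d_{\pm1}\to0$. Consequently $D_{\pm2}d_{\pm2}\to0$.

For functions supported in a fixed compact set, integration along characteristics gives $\|fh\|_{L^2}\le C\|D_{\mp2}f\|_{L^2}\|D_{\pm3}h\|_{L^2}$. So $d_{\mp2}z^n_{\pm3}\to0$. Multiplying the second equation by $\chi d_{\pm3}$ now gives $\iint\chi\bar k\,d_{\pm3}^2\to0$. Hence $d_{\pm3}\to0$.

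Along a subsequence, the traces of all $d_j$ at some $x_0\in J$ tend to zero in $L^2_{\rm loc}$. By Lemma 3.2(i), $U^n\to\bar U$ in $L^2(0,1;\mathcal H)$. The dissipation tends to zero, so $\|U^n(0)\|\to\|\bar U\|$. Together with weak convergence, this proves the lemma. ∎

We now record the linear estimates that hold under (C). Let $\mathcal H_0\subset\mathcal H$ consist of the states with
$$N=\kappa_0(\omega_x-l\varphi),\qquad Q=\kappa(\varphi_x+\psi+l\omega),\qquad M=-b\psi_x,\qquad \varphi,\psi,\omega\in H_0^1 .$$
Let $\Pi$ be the orthogonal projection onto $\mathcal H_0$. The operator $\mathcal A$ takes its values in $\mathcal H_0$ and vanishes on $\mathcal H_0^\perp$. On $\mathcal H_0$ it is the generator of the linear Bresse system with Dirichlet conditions, and it is invertible. By [16], its semigroup on $\mathcal H_0$ is exponentially stable if $c_1=c_2=c_3$. In all cases it satisfies
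$$\|e^{t\mathcal A}\mathcal A^{-1}\|_{\mathcal L(\mathcal H_0)}\le C(1+t)^{-\nu},\qquad \nu=\tfrac12\text{ if }\kappa=\kappa_0,\quad\nu=\tfrac14\text{ otherwise}.$$

Put $\vartheta=b^{-1}\int_0^xM$. The space $\mathcal H_0$ is defined by the conditions
$$\vartheta(L)=0,\qquad \int_0^Le^{ilx}(\varepsilon+i\gamma+i\vartheta)\,dx=0 .$$
The clamps in (C) give $\vartheta(L)=0$ and $\int_0^Le^{ilx}\big[e^{i\vartheta}(1+\varepsilon+i\gamma)-1\big]dx=0$. The two integrals differ by $O(\|U\|^2)$. Hence every solution satisfies
$$\|U-\Pi U\|\le C\|U\|^2 .$$

**Proof of Theorem 2.3.** Here $E_*=+\infty$. Lemma 5.1, applied to time translates, gives the first assertion.

Assume (C), and choose $T$ with $\|e^{T\mathcal A}\Pi\|\le\frac14$. Duhamel's formula, (8) and the bound on $U-\Pi U$ give
$$\|U(s+T)\|\le\tfrac14\|U(s)\|+C\|U(s)\|^2\qquad\text{if }\|U(s)\|\le1 .$$
So there is $e_0>0$ such that $E(s)\le e_0$ implies $E(s+T)\le E(s)/4$. In particular $E_1\ge e_0$.

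It remains to show that all solutions with $E(0)\le R<E_1$ reach the level $e_0$ within a common time. Otherwise there are such solutions with $E^n(2n^2)>e_0$. Each dissipates at most $R/n$ on some subinterval of $[0,2n^2]$ of length $2n$. Center these intervals at $0$ and apply Lemma 5.1. We obtain an equilibrium with energy in $[e_0,R]$, contradicting $R<E_1$. ∎

For an initial state $U_0$, define recursively
$$U_{j+1}=\mathcal AU_j+\sum_{i=0}^j\binom ji\mathcal B(U_i,U_{j-i}),\qquad \eta=\sum_{j=0}^m\|U_j\|.\tag{17}$$
The state is *compatible of order $m$* if $U_0,\dots,U_{m-1}\in D(\mathcal A)$.

**Proof of Theorem 2.4.** The fixed point argument of Proposition 3.1 also applies among functions whose first $m$ time derivatives have finite $Y$-norm and equal $U_j$ at $t=0$. This regularity persists, because for $j\geq1$ the equation for $U^{(j)}=\partial_t^jU$ is linear in $U^{(j)}$.

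Put $F=\mathcal B(U,U)$, and let $y_j(s)$ be the $Y$-norm of $U^{(j)}$ on $[s,s+1]$. By (8) and (9), $y_0(s)\le C\|U(s)\|$ and
$$\|F^{(j)}\|_{L^2(s,s+1;\mathcal H)}\le C\sum_{i=0}^jy_iy_{j-i},\qquad y_j\le\|U^{(j)}(s)\|+C\sum_{i=0}^jy_iy_{j-i}.\tag{18}$$
Note that $m\nu>1$. For $T\ge1$, set
$$K(T)=\sup_{0\le t\le T}\big\{\|U^{(m)}(t)\|+(1+t)^{m\nu}\|U(t)\|\big\}.$$
By (18), $K(1)\le C\eta$. Suppose that $K=K(T)$ is small. Interpolation of derivatives on unit intervals gives $\|U^{(j)}(t)\|\le CK(1+t)^{-(m-j)\nu}$ on $[0,T]$. By induction in (18), $y_j$ satisfies the same bound. Hence, for $0\le s\le T-1$ and $j\le m$,
$$\|F^{(j)}\|_{L^2(s,s+1;\mathcal H)}\le CK^2(1+s)^{-m\nu}.\tag{19}$$
For $j<m$ this bound also holds pointwise on $[0,T]$, by Sobolev's inequality in time.

Since $m\nu>1$, Duhamel's formula and (19) give $\|U^{(m)}(t)\|\le\eta+CK^2$. Next, the differentiated equations give
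$$\Pi U=\mathcal A^{-m}\Pi U^{(m)}-\sum_{j=0}^{m-1}\mathcal A^{-j-1}\Pi F^{(j)} .$$
On $\mathcal H_0$ we have $e^{t\mathcal A}\mathcal A^{-m}=(e^{t\mathcal A/m}\mathcal A^{-1})^m$, which has norm at most $C(1+t)^{-m\nu}$. Duhamel's formula for $U^{(m)}$ and (19) therefore yield
$$\|\mathcal A^{-m}\Pi U^{(m)}(t)\|\le\frac{C\eta}{(1+t)^{m\nu}}+C\int_0^t\frac{\|F^{(m)}(s)\|}{(1+t-s)^{m\nu}}\,ds\le\frac{C(\eta+K^2)}{(1+t)^{m\nu}} .$$
Together with $\|U-\Pi U\|\le C\|U\|^2$, these estimates give $K(T)\le C\eta+CK(T)^2$, with $C$ independent of $T$. By continuity, $K(T)\le C'\eta$ for all $T$ if $\eta$ is small. Thus $E(t)\le C\eta^2(1+t)^{-2m\nu}$. ∎
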